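\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Hen}{\mathcal{H}_{\mathrm{EN}}}
\newcommand{\Xv}{X_{\mathrm{val}}}
\newcommand{\yv}{y_{\mathrm{val}}}
\DeclareMathOperator{\pdim}{Pdim}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf Tuning the ElasticNet, one absolute value at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for tuning the ElasticNet across problem instances rest on a structural theorem of Balcan, Khodak, Sharma and Talwalkar: with $p$ features, the validation loss is a piecewise rational function of the two regularization coefficients, with $p3^p$ polynomial boundaries. We give a short proof from the fact that a local minimum of a convex function is global. It needs $2p3^{p-1}$ boundaries and no general position assumption. We then deduce the optimal $O(p)$ bound on the pseudo-dimension by counting roots of univariate polynomials. The proofs use no KKT conditions, solution paths or algebraic geometry, and they cover the AIC and BIC objectives at the same time.
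\end{abstract}

\section{Introduction}

The ElasticNet \cite{ZH05} fits a linear model to data $(X,y)$ with $p$ features by computing
\begin{equation}\label{eq:en}
\hat\beta_\lambda=\argmin_{\beta\in\R^p}\ \|y-X\beta\|_2^2+\lambda_1\|\beta\|_1+\lambda_2\|\beta\|_2^2 .
\end{equation}
How well the fit predicts depends on $\lambda=(\lambda_1,\lambda_2)$. Balcan, Khodak, Sharma and Talwalkar \cite{BKST22} asked how many regression problems from a given domain are needed to learn a good $\lambda$. Their main theorem (Theorem 2.2 there) describes the validation loss as a piecewise rational function of $\lambda$. Its principal consequence (Theorem 3.1 there) is a pseudo-dimension bound of $O(p^2)$, later sharpened to $\Theta(p)$ in \cite{BNS23}.

We prove the structural theorem and the sharp upper bound from first principles. Each takes one short lemma.
\begin{itemize}[leftmargin=*]
\item We obtain the structural theorem with the original degree bounds, with fewer boundaries, and for every design matrix (Theorem \ref{thm:structure}).
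\item We show that the pseudo-dimension is less than $50p$, with or without an information criterion (Theorem \ref{thm:pdim}). The sample complexity bound follows in the usual way (Corollary \ref{cor:sample}).
\item The same two lemmas give the bound $O(p+\log m)$ for thresholded ElasticNet classifiers with $m$ validation examples (Theorem \ref{thm:class}).
\end{itemize}

\noindent{\bf Key challenges and insights.}
Once the signs of $\hat\beta_\lambda$ are known, \eqref{eq:en} reduces to a linear system. The difficulty is to show that a short list of polynomial inequalities decides those signs. The proof in \cite{BKST22} rewrites \eqref{eq:en} as a LASSO problem on augmented data, invokes the description of LASSO solutions by equicorrelation sets \cite{Tib13}, and derives the curves where a feature can join or leave such a set as $\lambda$ moves.

We keep $\lambda$ fixed and remove one absolute value. Replace $|\beta_j|$ by $\beta_j$ and minimize. If the answer has $\beta_j>0$, it is the true minimizer. If not, try $-\beta_j$ in the same way. If both attempts fail, then $\beta_j=0$. Recursing on the other coordinates proves the theorem. There is only one kind of boundary, and points lying on one or several boundaries need no separate treatment.

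The second difficulty is to count sign patterns of bivariate polynomials. All of ours are at most quadratic in $\lambda_1$, so for fixed $\lambda_2$ they are linear forms in $(1,\lambda_1,\lambda_1^2)$. A pattern of such forms is specified by at most three ``support vectors''. After these are chosen, only the variable $\lambda_2$ is left.

\subsection{Related work}

The $O(p^2)$ bound of \cite{BKST22} combines the structural theorem with B\'ezout's theorem, two bounds for dual classes, and the general theorem of \cite{BDD21}. The shortest earlier route we know is that of Balcan, Nguyen and Sharma \cite{BNS23}, who obtain $O(p)$ and a matching lower bound. They take the structural theorem as given and apply the Goldberg--Jerrum framework \cite{GJ95,BIW22}, which rests on Warren's theorem \cite{War68}. Le, Nguyen and Nguyen \cite{LNN26} recover $O(p)$ from a general theorem on problems with structured solution paths. Both \cite{LNN26} and \cite{NN26} treat much broader bilevel problems by elimination methods from real algebraic geometry. The rate $O(p)$ is therefore known. Our contribution is the proof, which replaces both the structural argument and the algebraic geometry that follows it.

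The ideas have classical precedents. The formula for the fit with prescribed signs is standard \cite{ZH05,Tib13}. Our recursion is a three-way analogue of the recursion on facets used for linear complementarity problems and unique sink orientations \cite{SW78,SW01}, where the signs of basic solutions also determine the optimum. Our counting lemma is the support vector compression scheme for halfspaces \cite{LW86}, carried out with one free parameter, in the spirit of the parametric test points of \cite{Wei88}. Treating monomials as independent coordinates goes back to \cite{Cov65} and is also used in \cite{BKST22}.

\section{Preliminaries and the Structural Result}

A problem instance $P=(X,y,\Xv,\yv)$ consists of a training set and a validation set on the same features. Let $\Pi_{m,p}$ be the set of instances with at most $p$ features and at most $m$ examples in each set. Appending zero columns to $X$ and $\Xv$ only appends zeros to $\hat\beta_\lambda$, so we may assume that there are exactly $p\ge1$ features. Throughout, $\lambda\in(0,\infty)^2$. The objective in \eqref{eq:en} is then strongly convex, and $\hat\beta_\lambda$ is unique.

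For an instance with $m'$ validation examples, define
\[
\ell^\gamma(\lambda,P)=\frac1{m'}\|\yv-\Xv\hat\beta_\lambda\|_2^2+\gamma\|\hat\beta_\lambda\|_0,
\qquad
\Hen^\gamma=\{\ell^\gamma(\lambda,\cdot)\mid\lambda\in(0,\infty)^2\}.
\]
Here $\|\cdot\|_0$ counts nonzero entries, and $\gamma$ may depend on $P$ but not on $\lambda$. The choices $\gamma=0$, $2$ and $2\log m$ give the validation, AIC and BIC losses of \cite{BKST22}. The \emph{dual class} of $\Hen^\gamma$ consists of the functions $\ell^\gamma(\cdot,P)$ for $P\in\Pi_{m,p}$.

\begin{definition}[Piecewise structure, \cite{BDD21}]
A class of functions of $\lambda$ is \emph{$(\mathcal F,\mathcal G,k)$-piecewise decomposable} if each member $h$ can be written as $h(\lambda)=f_{(g_1(\lambda),\dots,g_k(\lambda))}(\lambda)$, with $\{0,1\}$-valued boundary functions $g_1,\dots,g_k\in\mathcal G$ and piece functions $f_\sigma\in\mathcal F$ indexed by $\sigma\in\{0,1\}^k$.
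\end{definition}

\subsection{Piecewise structure of the loss}

Fix an instance. Given $s\in\{-1,0,1\}^p$ with support $\cE$, let the \emph{candidate} $b^s=b^s(\lambda)$ minimize
\[
\|y-X\beta\|_2^2+\lambda_1\langle s,\beta\rangle+\lambda_2\|\beta\|_2^2
\]
over all $\beta$ that vanish outside $\cE$. No signs are imposed on $\beta$. Writing $X_\cE$ for the columns of $X$ indexed by $\cE$ and setting the gradient to zero gives
\begin{equation}\label{eq:candidate}
b^s_\cE=(X_\cE^TX_\cE+\lambda_2I)^{-1}\bigl(X_\cE^Ty-\tfrac{\lambda_1}{2}s_\cE\bigr).
\end{equation}
For each pair $(s,j)$ with $s_j\ne0$, we say that \emph{test $(s,j)$ passes} at $\lambda$ if $s_jb^s_j(\lambda)>0$. There are $2p3^{p-1}$ tests.

\begin{lemma}\label{lem:select}
There is a rule which, given only the outcomes of the tests at $\lambda$, selects $s\in\{-1,0,1\}^p$ such that $\hat\beta_\lambda=b^s(\lambda)$ and $\|\hat\beta_\lambda\|_0=\|s\|_0$.
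\end{lemma}

\begin{proof}
Fix $\lambda$. For a word $w\in\{-1,0,1\}^k$ with $0\le k\le p$, let $b^w$ be the unique minimizer of the strongly convex function
\[
F_w(\beta)=\|y-X\beta\|_2^2+\lambda_1\sum_{i\le k}w_i\beta_i+\lambda_1\sum_{i>k}|\beta_i|+\lambda_2\|\beta\|_2^2
\]
on the subspace $V_w=\{\beta\mid\beta_i=0\text{ for all }i\le k\text{ with }w_i=0\}$. The empty word gives $\hat\beta_\lambda$, and words of length $p$ give the candidates. For $k<p$, put $j=k+1$ and write $w{+}$, $w{-}$, $w0$ for the three extensions of $w$ by one letter. We claim that
\begin{equation}\label{eq:recursion}
b^w=\begin{cases}
b^{w+}&\text{if }b^{w+}_j>0,\\
b^{w-}&\text{if }b^{w-}_j<0,\\
b^{w0}&\text{if neither holds.}
\end{cases}
\end{equation}
Indeed, $F_w$ and $F_{w+}$ agree on the open half $\{\beta_j>0\}$ of their common domain. If the minimizer of either lies in that half, it is a local, hence global, minimizer of the other. The same holds for $F_w$ and $F_{w-}$ on $\{\beta_j<0\}$. This proves the first two cases, and shows that in the third $b^w_j$ is neither positive nor negative. Then $b^w$ lies in $V_{w0}$, where $F_w=F_{w0}$, so $b^w=b^{w0}$.

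The rule follows \eqref{eq:recursion} from long words to short ones. Set $S(w)=w$ when $k=p$. For $k<p$, let $S(w)$ be $S(w{+})$ if test $(S(w{+}),j)$ passes, otherwise $S(w{-})$ if test $(S(w{-}),j)$ passes, and otherwise $S(w0)$. By downward induction on $k$, the word $S(w)$ extends $w$, satisfies $b^{S(w)}=b^w$, and passes all its tests at positions beyond $k$. Select $s=S(\text{empty word})$. Then $b^s=\hat\beta_\lambda$, and $b^s_j\neq0$ exactly when $s_j\ne0$.
\end{proof}

\noindent The structural theorem now follows by clearing denominators.

\begin{theorem}\label{thm:structure}
The dual class of $\Hen^\gamma$ is $(\mathcal F,\mathcal G,2p3^{p-1})$-piecewise decomposable, where
\begin{itemize}[nosep]
\item $\mathcal F$ consists of the functions $q_1(\lambda_1,\lambda_2)/q_2(\lambda_2)$, with $q_1,q_2$ polynomials of degree at most $2p$, $q_1$ at most quadratic in $\lambda_1$, and $q_2>0$ on $(0,\infty)$;
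\item $\mathcal G$ consists of the functions $\bI\{r(\lambda_1,\lambda_2)<0\}$, with $r$ a polynomial of degree $1$ in $\lambda_1$ and at most $p-1$ in $\lambda_2$.
\end{itemize}
\end{theorem}

\begin{proof}
For $s$ with support $\cE$, let $D_s(\lambda_2)=\det(X_\cE^TX_\cE+\lambda_2I)$, with $D_0=1$, and let $u^s=D_sb^s$. The polynomial $D_s$ has degree $|\cE|$ and is positive for $\lambda_2>0$. For $s\ne0$, the adjugate of $X_\cE^TX_\cE+\lambda_2I$ is $\lambda_2^{|\cE|-1}I$ plus terms of lower degree. So by \eqref{eq:candidate}, each $u^s_j$ with $j\in\cE$ is a polynomial of degree $1$ in $\lambda_1$ and at most $p-1$ in $\lambda_2$. The other entries of $u^s$ are zero.

Test $(s,j)$ passes exactly when $r_{s,j}:=-s_ju^s_j$ is negative. Take these polynomials as the boundaries. By Lemma \ref{lem:select}, the bits $\bI\{r_{s,j}(\lambda)<0\}$ select an $s$ for which
\begin{equation}\label{eq:piece}
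\ell^\gamma(\lambda,P)=\frac{q_s}{D_s^2},
\qquad\text{where }\ q_s=\frac1{m'}\|D_s\yv-\Xv u^s\|_2^2+\gamma\|s\|_0D_s^2 .
\end{equation}
The degree bounds on $D_s$ and $u^s$ show that $q_s/D_s^2\in\mathcal F$.
\end{proof}

\noindent Repeating boundaries until there are $p3^p$ of them gives \cite[Theorem 2.2]{BKST22}, along with its AIC and BIC versions.

\section{Learning the Regularization Coefficients}

The \emph{pseudo-dimension} $\pdim(\mathcal H)$ of a class of real functions on instances is the largest $N$ for which there are instances $P_i$ and thresholds $\theta_i$, $i\in[N]$, such that $(\bI\{h(P_i)<\theta_i\})_{i\in[N]}$ takes all $2^N$ values as $h$ ranges over $\mathcal H$. Such instances are called \emph{shattered}. We bound $N$ by the following count.

\begin{lemma}\label{lem:count}
Let $a_1(t),\dots,a_M(t)$ be vectors in $\R^3$ whose entries are polynomials in $t$ of degree at most $d$, where $M,d\ge1$. As $(t,z)$ ranges over $\R\times\R^3$, the pattern $(\bI\{\langle a_i(t),z\rangle<0\})_{i\in[M]}$ takes at most $351\,dM^4$ values.
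\end{lemma}

\begin{proof}
Let $\sigma$ be the pattern at $(t_0,z_0)$. The polyhedron of all $z$ with
\[
\langle a_i(t_0),z\rangle\le-1\ \text{ if }\sigma_i=1,\qquad
\langle a_i(t_0),z\rangle\ge0\ \text{ if }\sigma_i=0
\]
contains a positive multiple of $z_0$, and each of its points gives the pattern $\sigma$ at $t_0$. Its point $z^*$ of least Euclidean norm lies in the span of those $a_i(t_0)$ whose constraints are tight at $z^*$. Otherwise a small step toward its orthogonal projection on that span would keep it feasible and shorten it.

Choose a basis of the span from these vectors, indexed by $J$ with $|J|\le3$, and let $B(t)$ have rows $a_i(t)$, $i\in J$. Then $z^*$ is the unique solution of $B(t_0)z=-\sigma_J$ in the row space of $B(t_0)$. Since $\det(B(t_0)B(t_0)^T)>0$, it is a positive multiple of $v(t_0)$, where
\[
v(t)=-B(t)^T\adj\bigl(B(t)B(t)^T\bigr)\,\sigma_J
\]
(and $v=0$ if $J$ is empty). Thus every pattern occurs along one of the curves $t\mapsto(t,v(t))$.

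The curve depends only on $(J,\sigma_J)$, so there are at most $(2M+1)^3$ curves. Along each, the $M$ polynomials $\langle a_i(t),v(t)\rangle$ have degree at most $6d$. Those that are not identically zero have at most $6dM$ real roots in all. The roots divide $\R$ into at most $12dM+1$ points and open intervals, on each of which the pattern is constant. The total is at most $(2M+1)^3(12dM+1)\le351\,dM^4$.
\end{proof}

\begin{theorem}\label{thm:pdim}
$\pdim(\Hen^\gamma)<50p$. In particular, the validation, AIC and BIC loss classes all have pseudo-dimension $O(p)$.
\end{theorem}

\begin{proof}
Suppose $P_1,\dots,P_N$ are shattered with thresholds $\theta_1,\dots,\theta_N$. For each $P_i$, list its boundary polynomials $r_{s,j}$ and the $3^p$ polynomials $q_s-\theta_iD_s^2$. The whole list has $M=N(1+2p/3)3^p\le N5^p$ entries. By \eqref{eq:piece}, knowing which entries are negative at $\lambda$ determines every bit $\bI\{\ell^\gamma(\lambda,P_i)<\theta_i\}$.

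Each entry has the form $\langle a(\lambda_2),(1,\lambda_1,\lambda_1^2)\rangle$ with $a$ of degree at most $2p$. Lemma \ref{lem:count} therefore gives
\[
2^N\le702\,p\,(N5^p)^4 .
\]
For $N=50p$ the right side equals $702\cdot50^4\,p^5\,625^p<2^{33}2^{5p}2^{10p}<2^N$. So no set of $50p$ instances is shattered, and hence no larger set is.
\end{proof}

\begin{remark}
A reader who accepts Warren's theorem, as the earlier proofs of the $O(p)$ bound do, may skip Lemma \ref{lem:count}. It bounds the number of sign patterns of $M$ bivariate polynomials of degree at most $d$ by $O((dM)^2)$, which serves the same purpose. The lemma shows that no such tool is needed.
\end{remark}

\begin{corollary}[Sample complexity]\label{cor:sample}
Let $\cD$ be any distribution on instances in $\Pi_{m,p}$ whose entries are at most $R$ in absolute value. Let $\Lambda=[\lambda_{\min},\lambda_{\max}]^2$ with $\lambda_{\min}>0$, and put $H=R^2(1+mR^2/\lambda_{\min})^2$. For $\epsilon>0$ and $\delta\in(0,1)$, a sample of $O\bigl(\frac{H^2}{\epsilon^2}(p+\log\frac1\delta)\bigr)$ independent instances suffices to choose $\hat\lambda\in\Lambda$ such that, with probability at least $1-\delta$,
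\[
\mathbb E_{P\sim\cD}\,\ell^0(\hat\lambda,P)\le\inf_{\lambda\in\Lambda}\mathbb E_{P\sim\cD}\,\ell^0(\lambda,P)+\epsilon .
\]
\end{corollary}

\begin{proof}
Comparing the objective in \eqref{eq:en} at $\hat\beta_\lambda$ and at $0$ gives $\lambda_{\min}\|\hat\beta_\lambda\|_1\le mR^2$. Each validation residual is at most $R(1+\|\hat\beta_\lambda\|_1)$ in absolute value, so $0\le\ell^0\le H$. By Theorems \ref{thm:pdim} and \ref{thm:uc}, with probability at least $1-\delta$ the sample mean of the loss is within $\epsilon/3$ of its expectation for all $\lambda\in\Lambda$. Take any $\hat\lambda$ that minimizes the sample mean to within $\epsilon/3$.
\end{proof}

\noindent If the training error in \eqref{eq:en} is averaged over the examples, as in the boundedness lemma of \cite{BKST22}, the factor $m$ drops out of $H$. Averaging only rescales $(X,y)$, so Theorems \ref{thm:structure} and \ref{thm:pdim} still apply.

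\section{Extension to Classification}

Suppose now that labels lie in $\{0,1\}$ and that an example $x$ is classified as $\bI\{\langle x,\hat\beta_\lambda\rangle\ge\tau\}$, where $\tau\in\R$ is tuned together with $\lambda$. Let $\Hen^{\mathrm{cl}}$ be the resulting class of average 0-1 validation losses. The bound given in \cite[Theorem 4.1(iii)]{BKST22} is $O(p^2+p\log m)$.

\begin{theorem}\label{thm:class}
$\pdim(\Hen^{\mathrm{cl}})=O(p+\log m)$.
\end{theorem}

\begin{proof}
For each of $N$ shattered instances, list the polynomials $r_{s,j}$, and also $\langle x,u^s\rangle-\tau D_s$ for every $s$ and every validation example $x$. By Lemma \ref{lem:select}, knowing which of these are negative determines all predictions, and hence all losses. There are at most $N(p+m)3^p$ of them, each of the form $\langle a(\lambda_2),(1,\lambda_1,\tau)\rangle$ with $a$ of degree at most $p$. Lemma \ref{lem:count} gives $2^N\le351\,p\,(N(p+m)3^p)^4$, so $N=O(p+\log m)$.
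\end{proof}

\section{Conclusions and Future Work}

The piecewise structure of the ElasticNet loss comes from convexity and Cramer's rule, and its optimal pseudo-dimension bound comes from counting roots in one variable. We have not revisited the online regret bounds of \cite{BKST22}, which involve an additional dispersion analysis. Our recursion may inspect all $3^p$ candidates, so it does not give an efficient tuning algorithm. For the LASSO, exact tuning of the validation loss has been shown to be NP-hard \cite{Sha26}. The proof of Lemma \ref{lem:select} works unchanged for any finite convex training loss, and it would be interesting to use it where the candidates have no closed form, as in logistic regression.

\appendix
\section{A Standard Generalization Bound}

The following is the only result quoted in our proofs. It is used only in Corollary \ref{cor:sample}, under the usual measurability conventions.

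\begin{theorem}[\cite{Tal94,LLS01}]\label{thm:uc}
There is an absolute constant $C$ with the following property. Let $\mathcal H$ be a class of $[0,H]$-valued functions of pseudo-dimension at most $d$, where $d\ge1$, and let $\epsilon>0$ and $\delta\in(0,1)$. If $P_1,\dots,P_n$ are drawn independently from a distribution $\cD$ and $n\ge C(H/\epsilon)^2(d+\log\frac1\delta)$, then with probability at least $1-\delta$,
\[
\sup_{h\in\mathcal H}\Bigl|\frac1n\sum_{i=1}^nh(P_i)-\mathbb E_{P\sim\cD}\,h(P)\Bigr|\le\epsilon .
\]
\end{theorem}

\end{document}
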